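\documentclass[onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EZ}{\mathbf{E}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The sample complexity of model selection in dynamic stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long a dynamic stochastic block model on $n$ nodes must be observed before its number of communities can be estimated, when each snapshot has a bounded signal-to-noise ratio. This includes all models with bounded mean degree. In the worst case, counting $k$ communities takes $n^{k^2/4-k+O(1)}$ snapshots. The worst case occurs for the usual model of persistent labels, whereas any diverging number of snapshots suffices for almost every transition matrix. More precisely, communities become visible in steps, at integer powers of $n$. We construct an estimator that follows these steps without a bound on the order. For weak signals and equal expected degrees, we prove that no estimator does better, under any positive transition matrix. For the extremal models with independent labels and dense graphs, the number of snapshots needed drops to one exactly at the Kesten--Stigum threshold.
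\end{abstract}

\section{Introduction}

Many networks are recorded repeatedly. Contacts, messages or trade flows are collected day after day on the same individuals, and the groups that these individuals form change over time. The stochastic block model (SBM) \cite{HLL} describes one graph through latent node labels, and its dynamic version \cite{Yang,MM} lets each label follow a Markov chain. Before fitting either model one has to choose its order, that is, the number of communities.

Several order estimators are known to be consistent. For one graph they include penalized likelihood \cite{WB}, the penalized Krichevsky--Trofimov estimator \cite{CL} and spectral methods \cite{LL}. The latest result on penalized likelihood only asks that the mean degree diverge \cite{CLM}. Arts \cite{Arts}, whose work is our starting point, treats multi-layer and dynamic SBMs without a prior bound on the order. There the number $T$ of graphs is fixed and the degrees are at least logarithmic in the number $n$ of nodes. Longepierre and Matias \cite{LM} let both $n$ and $T$ grow, for dense graphs of known order. In all these settings, one of the observed graphs already reveals the communities.

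A major reason to collect many graphs is that one may not be enough. Below the Kesten--Stigum threshold, a sparse SBM with two communities can be contiguous to an Erd\H{o}s--R\'enyi graph \cite{MNS}, and then no order estimator is consistent; see also \cite{JKLW}. Persistence of the labels is predicted to lower the recovery threshold without removing it \cite{Gha}. In related planted models, low-degree tests cannot count communities more easily than they can find them \cite{RSWY,SGSW}. Can a long record make up for a weak signal, and how long must it be?

This article answers that question. We attach to each model a nondecreasing sequence of visible orders $\kappa_r$, which eventually equals the true order $k$. With $T\gg n^r$ snapshots, $\kappa_r$ can be estimated at any signal strength. With $T=O(n^{r+1})$ snapshots, a weak signal and equal expected degrees, no estimator that avoids overestimation finds more than $\kappa_r$ communities. We then determine the largest level $r$ at which the $k$-th community can first appear. It is $k^2/4-k+O(1)$. Thus the order can always be estimated from a long enough record, but at a fixed mean degree a larger network may need a much longer one.

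Our methods have several precedents. Subgraph counts were used to fit network models in \cite{BCL}. A block model is determined by finitely many subgraph densities \cite{LS}, and subgraphs with $O(k^2)$ vertices suffice \cite{GKP}. The statistical cost of a subgraph is however its number of edges minus its number of vertices, which leads to a different extremal problem. The first unmatched moment is known to govern sample complexity in Gaussian mixtures \cite{WY} and in multi-reference alignment \cite{BNR}. Those lower bounds add up the information in independent samples. Our snapshots are dependent, with a hidden state that takes $k^n$ values, and the main analytic step is an information bound that is linear in $T$ and has the exact power of $n$. Other borrowed tools are credited where they are used.

Section \ref{sec:def} defines the model and its motifs. Section \ref{sec:est} presents the estimator and the main theorems. Section \ref{sec:key} reduces them to intermediate results, which are proved in the Appendix. Section \ref{sec:ex} describes the extremal models.

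\section{Definition of the dynamic SBM and of its motifs}\label{sec:def}

We observe $T=T_n$ undirected graphs $A^1,\dots,A^T$ without self-loops on the nodes $[n]=\{1,\dots,n\}$. All limits are taken as $n\to\infty$.

\paragraph{Dynamic stochastic block model}
Let $\Theta_k$ be the set of triples $\theta=(\alpha,\Pi,K)$, where $\Pi$ is a $k\times k$ stochastic matrix with positive entries, $\alpha$ is its stationary law, and $K$ is a real symmetric $k\times k$ matrix. The labels $(Z_i^t)_{t\in\mathbb Z}$, $i\in[n]$, are independent stationary Markov chains with transition matrix $\Pi$. Given the labels, the edges are independent and
\begin{equation}\label{model}
A^t_{ij}\sim\mathcal B\big(\rho_n+\sigma_nK(Z_i^t,Z_j^t)\big),\qquad i<j .
\end{equation}
Here $\rho_n$ and $\sigma_n$ are known positive sequences such that
\[
\rho_n\le\tfrac12,\qquad \underline d:=\liminf n\rho_n\in(0,\infty],\qquad n\sigma_n^2\sim\rho_n(1-\rho_n).
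\]
We call $\theta$ \emph{admissible} if the parameters in \eqref{model} lie in $[0,1]$ for large $n$, and we then write $\PP_\theta$ for the law of the graphs.

Every model with connection probabilities $S/n$ has this form: take $\rho_n=d/n$, $\sigma_n=\sqrt d/n$ and $K=(S-d)/\sqrt d$ for any $d>0$. Larger values of $\rho_n$ give denser graphs with the same signal-to-noise ratio. We call $\theta$ \emph{balanced} if $\sum_bK(a,b)\alpha_b=0$ for all $a$, so that all communities have the same expected degree. We view $K$ as the kernel of an operator on $L^2(\alpha)$. For a balanced model, the Kesten--Stigum threshold of one snapshot is reached when this operator has norm one. For $\lambda>0$ we put $\lambda\theta=(\alpha,\Pi,\lambda K)$.

\paragraph{Motifs}
A \emph{motif} $H$ is a finite multigraph, with loops allowed, in which each edge $e$ carries a time $t(e)\in\mathbb Z$. It is \emph{simple} if it has no loop and no two edges with the same endpoints and the same time. Its \emph{excess} and its \emph{density} are
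\[
\ex(H)=|E(H)|-|V(H)|,\qquad \tau_H(\theta)=\E\prod_{e=uv\in E(H)}K\big(Z_u^{t(e)},Z_v^{t(e)}\big),
\]
with one independent chain $Z_u$ per vertex. Densities multiply over connected components. A connected motif can be rebuilt from any nonempty subgraph $H'$ by adding edges that each bring at most one new vertex. Hence
\begin{equation}\label{sub}
\ex(H')\le\ex(H)\qquad\text{when $H$ is connected.}
\end{equation}

\section{The motif estimator}\label{sec:est}

\subsection{Definition of the estimator}

We first define the part of the order that motifs of a given excess can see.

\begin{definition}[Visible order]
For an integer $r\ge-1$, write $\theta\sim_r\theta'$ if $\tau_H(\theta)=\tau_H(\theta')$ for every connected motif with $\ex(H)\le r$. The visible order $\kappa_r(\theta)$ is the least $k$ such that $\theta\sim_r\theta'$ for some $\theta'\in\Theta_k$.
\end{definition}

The next condition is the usual way of ensuring that no community is redundant.

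\begin{ass}\label{ass}
The rows of $K$ are distinct.
\end{ass}

\begin{definition}[Exponent]
If $\theta\in\Theta_k$ satisfies Assumption \ref{ass}, its exponent $r^\star(\theta)$ is the least $r$ with $\kappa_r(\theta)=k$. We denote by $r_k^\star$ the supremum of these exponents.
\end{definition}

Neither $\kappa_r$ nor $r^\star$ changes when $\theta$ is replaced by $\lambda\theta$. For a simple motif with $v$ vertices and times in $\{0,\dots,w\}$, let
\[
\hat\tau_H=\frac1{(T-w)(n)_v}\sum_{s=1}^{T-w}\sum_{\varphi}\prod_{e=uu'}\frac{A^{s+t(e)}_{\varphi(u)\varphi(u')}-\rho_n}{\sigma_n},
\]
where $\varphi$ runs over the $(n)_v=n(n-1)\cdots(n-v+1)$ injections of $V(H)$ into $[n]$.

Fix $r\ge0$ such that $\delta_n=n^r/T+1/n\to0$. List as $H_1,H_2,\dots$ the simple connected motifs of excess at most $r$ with nonnegative times. By Lemma \ref{lem:alg} below, each set $\mathcal M_k=\{\theta\in\Theta_k:\kappa_r(\theta)=k\}$ is a countable union of compact sets. List these compact sets, for all $k$ together, as $\mathcal C_1,\mathcal C_2,\dots$, with $\mathcal C_i\subset\mathcal M_{k(i)}$. Finally let $J_n\to\infty$ so slowly that $H_1,\dots,H_{J_n}$ satisfy $v\le n/2$ and $w\le T/2$, and that the constants of Lemma \ref{lem:var} satisfy $\sum_{j\le J_n}C(H_j,J_n)\le\delta_n^{-1/4}$.

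\begin{definition}[Motif estimator]
Let $\hat\imath$ be the least $i$ such that some $\theta\in\mathcal C_i$ satisfies
\[
\max_{j\le J_n}|\hat\tau_{H_j}-\tau_{H_j}(\theta)|\le\delta_n^{1/4}.
\]
We set $\hat k_r=k(\hat\imath)$, and $\hat k_r=1$ if there is no such $i$.
\end{definition}

The estimator uses no bound on the order, on $K$ or on the mixing time. Searching through a list of closed sets is a device of Dembo and Peres \cite{DP}.

\subsection{The consistency theorem and its converse}

\begin{theorem}[Consistency]\label{thm:cons}
Let $r\ge0$ and $T/n^r\to\infty$. For every admissible $\theta$, we have $\PP_\theta(\hat k_r=\kappa_r(\theta))\to1$.
\end{theorem}

Say that an estimator $\tilde k$ \emph{does not overestimate} if $\PP_\theta(\tilde k>k)\to0$ for all $k$ and all admissible $\theta\in\Theta_k$. The motif estimator has this property.

\begin{theorem}[Converse]\label{thm:conv}
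Let $\theta$ be balanced and $r\ge-1$. There is $\lambda_0>0$ such that, if $0<\lambda\le\lambda_0$ and $T=O(n^{r+1})$, every estimator that does not overestimate satisfies
\[
\PP_{\lambda\theta}\big(\tilde k\le\kappa_r(\theta)\big)\to1 .
\]
\end{theorem}

Consider a balanced model with $k\ge2$ communities, distinct rows and a weak signal. The two theorems show that its order can be found, by an estimator that does not overestimate, if and only if $T/n^{r^\star(\theta)}\to\infty$. Our main theorem gives the size of this exponent.

\begin{theorem}[Number of snapshots]\label{thm:main}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] We have $r_k^\star\le\binom{k-1}2$. For all sufficiently large $k$,
\[
\lfloor k^2/4\rfloor-k-4\ \le\ r_k^\star\ \le\ \lfloor k^2/4\rfloor-k+1 .
\]
\item[(b)] The lower bound holds for all $k\ge7$, and without the term $-4$ when $k$ is odd. For each $\eta\in[0,1)$, it holds for a balanced model with $\Pi=\eta I+(1-\eta)\mathbf 1\alpha^\top$.
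\item[(c)] Fix $\alpha$, and $K$ with distinct rows. Then $r^\star(\alpha,\Pi,K)\le0$ for Lebesgue-almost every positive $\Pi$ with stationary law $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
The chain in (b) keeps its label with probability $\eta$ and otherwise redraws it, as in \cite{Gha}. Parts (b) and (c) show how much the dynamics matter. With the law of each snapshot held fixed, one transition matrix requires about $n^{k^2/4}$ snapshots, and another only requires $T\to\infty$.
\end{remark}

\begin{remark}
Theorems \ref{thm:cons} and \ref{thm:main} hold at every signal strength. Some bound on $\lambda$ is needed in Theorem \ref{thm:conv}, as Section \ref{sec:ex} illustrates. We do not identify the best $\lambda_0$ for dependent labels, and we prove no converse for unbalanced models. The estimator is meant to establish the threshold and is not designed for computation.
\end{remark}

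\section{Key results and structure of the proofs}\label{sec:key}

\subsection{Estimation of the motif densities}

Theorem \ref{thm:cons} rests on two lemmas, both proved in Appendix \ref{app:cons}.

\begin{lemma}\label{lem:alg}
If $\theta$ and $\theta'$ give the same density to all simple connected motifs of excess at most $r$, then $\theta\sim_r\theta'$. Moreover, each $\mathcal M_k$ is a countable union of compact sets.
\end{lemma}

\begin{lemma}[Variance of the counts]\label{lem:var}
Let $H$ be simple and connected, with $v\le n/2$ and $w\le T/2$. If $\max|K|\le B$, then $\E_\theta\hat\tau_H=\tau_H(\theta)$ and
\[
\operatorname{Var}_\theta\hat\tau_H\le C(H,B)\big(n^{\ex(H)}/T+1/n\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
A parameter equivalent to $\theta$ with the fewest states lies in $\mathcal M_{\kappa_r(\theta)}$. So there is a least $i_0$ such that $\mathcal C_{i_0}$ meets the $\sim_r$-class of $\theta$, and $k(i_0)=\kappa_r(\theta)$. By Lemma \ref{lem:alg} and compactness, there are $J$ and $\epsilon>0$ such that $\max_{j\le J}|\tau_{H_j}(\theta')-\tau_{H_j}(\theta)|\ge\epsilon$ for all $\theta'\in\bigcup_{i<i_0}\mathcal C_i$. For large $n$, Lemma \ref{lem:var} and Chebyshev's inequality give
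\[
\PP_\theta\Big(\max_{j\le J_n}|\hat\tau_{H_j}-\tau_{H_j}(\theta)|>\delta_n^{1/4}\Big)\le\delta_n^{1/4}.
\]
Outside this event, $\hat\imath=i_0$ as soon as $J_n\ge J$ and $2\delta_n^{1/4}<\epsilon$.
\end{proof}

\subsection{The information carried by dependent snapshots}

Let $D$ denote the Kullback--Leibler divergence. Put
\[
x^t=\big(K(Z_i^t,Z_j^t)/\sqrt n\big)_{i<j},
\]
and let $\GG_\theta$ be the law of $(x^t+\xi^t)_{t\le T}$, where the $\xi^t$ are independent standard Gaussian vectors. The first step replaces the graphs by these Gaussian observations. It incurs no additive error, which matters because the information per snapshot is tiny.

\begin{lemma}[Gaussian comparison]\label{lem:comp}
Suppose that the entries of $K$ and $K'$ are bounded in absolute value by $B<\sqrt{\underline d}$, and that $\beta^2(1-B/\sqrt{\underline d})>1$. For large $n$ and all $T$,
\[
D(\PP_\theta\|\PP_{\theta'})\le D(\GG_{\beta\theta}\|\GG_{\beta\theta'}).
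\]
\end{lemma}

\begin{prop}[Information bound]\label{prop:info}
Let $\theta\sim_r\theta'$ be balanced. There are $\lambda_1>0$ and $C<\infty$ such that, for all $\lambda\le\lambda_1$ and all $n$ and $T$,
\[
D(\GG_{\lambda\theta}\|\GG_{\lambda\theta'})\le C\,T\,n^{-r-1}.
\]
\end{prop}

Both proofs are in Appendix \ref{app:conv}. For the proposition, we compare the effect of a snapshot $w$ steps in the past on the filters of the two models. We show separately that the difference decays geometrically in $w$, and that its Taylor coefficients in $\lambda$ have the right order in $1/n$. An inequality for polynomials then lets us multiply the two gains.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Take $\theta'\sim_r\theta$ with $\kappa_r(\theta)$ states. A path of two simultaneous edges has density $\sum_a\alpha_a(\sum_bK(a,b)\alpha_b)^2$, so $\theta'$ is balanced too. For small $\lambda$, both $\lambda\theta$ and $\lambda\theta'$ are admissible and Lemma \ref{lem:comp} applies with $\beta=2$. Proposition \ref{prop:info} then shows that $D(\PP_{\lambda\theta}\|\PP_{\lambda\theta'})$ is bounded. The event $E=\{\tilde k>\kappa_r(\theta)\}$ satisfies $\PP_{\lambda\theta'}(E)\to0$, and
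\[
\PP_{\lambda\theta}(E)\log\frac1{\PP_{\lambda\theta'}(E)}\le D(\PP_{\lambda\theta}\|\PP_{\lambda\theta'})+\log2 .
\]
Therefore $\PP_{\lambda\theta}(E)\to0$.
\end{proof}

\subsection{Certificates for the number of communities}

To bound the exponent, we build combinations of densities that prove the presence of $k$ communities.

\begin{prop}\label{prop:upper}
Let $\theta\in\Theta_k$ satisfy Assumption \ref{ass}. Then $r^\star(\theta)\le\binom{k-1}2$, and for $k\ge16$,
\[
r^\star(\theta)\le\max\big\{\lfloor k^2/4\rfloor-k+1,\ k^2/8+400k\big\}.
\]
\end{prop}

\begin{prop}\label{prop:gen}
Let $\theta\in\Theta_k$. Suppose that $\mathbf 1$ and the columns of $K,\Pi K,\dots,\Pi^{k-1}K$ span $\mathbb R^k$, and that the same holds for the time reversal of $\Pi$. Then $\kappa_0(\theta)=k$.
\end{prop}

The proofs are in Appendix \ref{app:exp}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:upper} gives the upper bounds. For the lower bounds, write $k=a+b$ with $b-a=1$ if $k$ is odd, $b-a=2$ if $4\mid k$, and $b-a=4$ otherwise. For $k\ge7$, the integers $a,b$ are coprime and at least $3$. Their product is $\lfloor k^2/4\rfloor$, $k^2/4-1$ or $k^2/4-4$, respectively. Proposition \ref{prop:poly} below gives a balanced model with exponent at least $ab-k$.

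For (c), the hypothesis of Proposition \ref{prop:gen} fails on an algebraic set of matrices $\Pi$, so it is enough to satisfy it once. Let $f$ be a nonconstant column of $K$, centered under $\alpha$. Choose $M$ self-adjoint on $L^2(\alpha)$, with $M\mathbf 1=0$ and with $f$ cyclic on $\mathbf 1^\perp$. Then $\Pi=\mathbf 1\alpha^\top+\epsilon M$ works for small $\epsilon>0$.
\end{proof}

\section{The extremal models}\label{sec:ex}

The hardest models are made of two regular polygons. Let $3\le a<b$ be coprime and put $k=a+b$. On the circle $\mathbb R/2\pi\mathbb Z$, define
\[
\alpha_\phi=\tfrac12\operatorname{Unif}\big(\tfrac{2\pi}a\mathbb Z\big)+\tfrac12\operatorname{Unif}\big(\phi+\tfrac{2\pi}b\mathbb Z\big).
\]
Let $\theta_\phi$ be the model whose states are the atoms of $\alpha_\phi$, with
\[
K(x,y)=2\cos(x-y),\qquad \Pi=\eta I+(1-\eta)\mathbf 1\alpha_\phi^\top .
\]
It is balanced, its rows are distinct, and the nonzero eigenvalues of $K$ are $1$ and $1$. For $\phi=\pi/(ab)$ there are $k$ communities. For $\phi=0$ the polygons share one vertex, and there are $k-1$.

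\begin{prop}\label{prop:poly}
We have $\theta_{\pi/(ab)}\sim_{ab-k-1}\theta_0$. The complete bipartite graph with parts of sizes $a$ and $b$, placed at a single time, has excess $ab-k$ and separates the two models.
\end{prop}

\begin{proof}
Consider first a connected motif $H$ whose edges all have the same time. Expanding the cosines gives
\[
\tau_H(\theta_\phi)=\sum_{\text{orientations}}\ \prod_{v}\Big(\tfrac12\mathbf 1\{a\mid j_v\}+\tfrac12e^{ij_v\phi}\mathbf 1\{b\mid j_v\}\Big),
\]
where $j_v$ is the out-degree minus the in-degree of $v$. Expand the product. A nonzero term corresponds to a partition $V=V_a\sqcup V_b$ with $a\mid j_v$ on $V_a$ and $b\mid j_v$ on $V_b$. It is a positive multiple of $e^{iJ\phi}$, where $J=\sum_{V_b}j_v=-\sum_{V_a}j_v$ is divisible by $ab$.

Suppose that $J\ne0$. No vertex has degree one, since $|j_v|=1$ is excluded. On $V_a$, either $j_v=0$ or $\deg v\ge|j_v|\ge a$, so $\deg v-2\ge(1-2/a)|j_v|$. The analogous bound holds on $V_b$. Thus
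\[
2\ex(H)=\sum_v(\deg v-2)\ge(1-2/a)ab+(1-2/b)ab=2(ab-k).
\]
Below this excess, $\tau_H(\theta_\phi)$ does not depend on $\phi$. In the complete bipartite graph, orienting all edges from one side to the other produces a term with $J=ab$. This term is negative for $\phi=\pi/(ab)$, while all terms are positive for $\phi=0$. So the densities differ.

For a general connected motif, condition on the times at which the labels are redrawn. Each vertex then splits into independent copies. So $\tau_H$ is an average of single-time densities, with weights that do not depend on $\phi$. A component of the split graph maps onto a subgraph of $H$ with the same number of edges and no more vertices. By \eqref{sub}, its excess is at most $\ex(H)$, and the first case applies.
\end{proof}

For example, with $a=5$ and $b=6$, telling eleven weak communities from ten requires $T\gg n^{19}$. When the labels are independent over time, we can say exactly how weak they have to be.

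\begin{theorem}[A jump at the Kesten--Stigum threshold]\label{thm:KS}
Let $\eta=0$ and $a\ge20$. Consider testing $\lambda\theta_{\pi/(ab)}$ against $\lambda\theta_0$.
\begin{enumerate}
\item[(a)] If $n\rho_n\to\infty$ and $\lambda<1$, a test with vanishing error probabilities exists if and only if $T/n^{ab-k}\to\infty$.
\item[(b)] If $\rho_n$ is constant and $\lambda>1$, such a test exists with $T=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:KS}.

\appendices

\section{Proofs for the consistency theorem}\label{app:cons}

\subsection{Proof of Lemma \ref{lem:alg}}

Choose a polynomial $q(x)=\sum_{j\ge3}q_jx^j$ that fixes every eigenvalue of the operators $K$ and $K'$. Then $K=q(K)$ and $K'=q(K')$. In any density, an edge can therefore be replaced by a linear combination of paths of length at least three, placed at the time of that edge. The coefficients are the same for both models. Doing this to every edge produces simple motifs, and preserves connectedness and excess. This proves the first claim.

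Each $\tau_H$ is a polynomial in the entries of $(\alpha,\Pi,K)$. By Hilbert's basis theorem, finitely many polynomial equations define $\sim_r$ on $\Theta_k\times\Theta_{k'}$. By the Tarski--Seidenberg theorem, $\mathcal M_k$ is semi-algebraic. It is thus a finite union of locally closed subsets of a Euclidean space, and each of these is a countable union of compact sets.

\subsection{Proof of Lemma \ref{lem:var}}

Given the labels, the variables $(A^t_{ij}-\rho_n)/\sigma_n$ are independent with means $K(Z_i^t,Z_j^t)$. Since $H$ is simple, $\hat\tau_H$ is unbiased. The conditional second moments of these variables are at most $B^2+(\rho_n+\sigma_nB)/\sigma_n^2\le Cn$.

Consider two summands of $\hat\tau_H$. If they share no node, they are independent. If they share a node but no edge variable, their covariance is bounded, and such pairs form a fraction $O(1/n)$ of all pairs. Otherwise their common edge variables form a subgraph $H'$ of $H$, with $m'\ge1$ edges and $v'$ vertices, and their time shifts differ by at most $w$. There are $O(Tn^{2v-v'})$ such pairs, each with covariance $O(n^{m'})$. After normalization they contribute $O(n^{m'-v'}/T)$, and $m'-v'\le\ex(H)$ by \eqref{sub}.

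\section{Proofs for the converse}\label{app:conv}

\subsection{Proof of the comparison lemma (Lemma \ref{lem:comp})}

We use the $\chi^2$ criterion of Makur and Polyanskiy \cite{MP} for one channel to be less noisy than another. For inputs $y\in[-B,B]$, let
\[
\mathsf W(y)=\mathcal B(\rho_n+\sigma_ny),\qquad \mathsf V(y)=\mathcal N(\beta y/\sqrt n,1).
\]
Let $\mu,\mu'$ be input laws whose means differ by $\Delta$. The output $\mu'\mathsf W$ is Bernoulli with a parameter $q$ such that $q(1-q)\ge\rho_n(1-\rho_n)(1-\sigma_nB/\rho_n)$. Since $\limsup\sigma_n/\rho_n\le\underline d^{-1/2}$, we have for large $n$, uniformly in $\mu,\mu'$,
\[
\chi^2(\mu\mathsf W\|\mu'\mathsf W)=\frac{\sigma_n^2\Delta^2}{q(1-q)}\le\frac{\beta^2\Delta^2}{n+\beta^2B^2}\le\chi^2(\mu\mathsf V\|\mu'\mathsf V).
\]
The last step is Cauchy--Schwarz: $\chi^2$ is at least the squared difference of the means divided by the variance under the second law. The identity
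\[
D(P\|P')=\int_0^1\chi^2\big(P\,\|\,sP+(1-s)P'\big)\frac{ds}{1-s}
\]
now gives $D(\mu\mathsf W\|\mu'\mathsf W)\le D(\mu\mathsf V\|\mu'\mathsf V)$.

Replace $\mathsf W$ by $\mathsf V$ at one coordinate $(i,j,t)$ at a time. Apply the chain rule, conditioning on all the other outputs, and take for $\mu,\mu'$ the two conditional laws of the input at that coordinate. No replacement decreases the divergence, which proves the lemma.

\subsection{Three technical lemmas}

Let $\theta,\theta'$ be balanced. Take a fixed number of independent copies of the label process, called \emph{replicas}, each following $\theta$ or $\theta'$. We write $\EZ$ for the average over labels and $x_a^u$ for the vector $x^u$ of replica $a$. An \emph{overlap} is a product $\ip{x_a^u}{x_b^u}$ with $a\ne b$. Let $\zeta^u$ collect all labels of all replicas at time $u$, and let $\mathsf P$ be the transition operator of this chain. Let $U(\zeta^u)=\sum_{a<b}\ip{x_a^u}{x_b^u}$. Norms in the next lemma refer to the stationary law of $\zeta^u$.

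\begin{lemma}\label{lem:rep}
\begin{enumerate}
\item[(i)] The mean of a product of $m$ overlaps is, for $n\ge1$, a polynomial in $1/n$ of degree at most $m$.
\item[(ii)] For some $c>0$, every overlap $O$ satisfies $\sup_n\EZ e^{c|O|}<\infty$.
\item[(iii)] There is $\gamma<1$ with the following property. For each $\epsilon>0$ there is $z_0>0$ such that, for all $n$ and all complex $|z|\le z_0$, we have $\|\mathsf P(e^{zU}f)\|_2\le(1+\epsilon)\|f\|_2$. If $f$ has mean zero, the factor can be replaced by $\gamma+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
An overlap has the form $n^{-1}\sum_{i<j}h(\zeta_i,\zeta_j)$, where the $\zeta_i$ are i.i.d. and $h$ is symmetric. By balance, $h$ has mean zero in each variable. Expand a product of $m$ overlaps and group the terms by their pattern of equal indices. A pattern with $v$ distinct indices contributes a constant times $n^{-m}(n)_v$. The constant vanishes if some index occurs only once, so only $v\le m$ matters. This proves (i).

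Let $\hat\mu$ be the empirical law of the $\zeta_i^u$ and $\mu$ its mean. The same property of $h$ gives $|O|\le C(1+n\|\hat\mu-\mu\|_\infty^2)$. Hoeffding's inequality gives (ii).

For $\gamma<1$ close to one, positivity allows us to write $\Pi=\tilde\Pi(\gamma I+(1-\gamma)\mathbf 1\alpha^\top)$, where $\tilde\Pi$ is stochastic and preserves $\alpha$. The same holds for $\Pi'$. Hence $\|\mathsf Pf\|_2\le\|\mathsf Nf\|_2$, where $\mathsf N$ redraws each coordinate independently with probability $1-\gamma$. For centered $f$ we have $\|\mathsf Nf\|_2\le\gamma\|f\|_2$. The hypercontractivity theorem for finite product spaces \cite[Ch.~10]{OD} gives $\|\mathsf Nf\|_2\le\|f\|_q$ for all $f$, with some $q<2$ that depends only on $\gamma,\alpha,\alpha'$. With $1/p=1/q-1/2$, H\"older's inequality yields
\[
\|\mathsf P(e^{zU}f)\|_2\le\|\mathsf Pf\|_2+\|e^{zU}-1\|_p\|f\|_2 .
\]
By (ii), $\|e^{zU}-1\|_p\to0$ as $z\to0$, uniformly in $n$. This proves (iii). This way of perturbing a hypercontractive operator is classical \cite{SH}.
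\end{proof}

The second lemma adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}.

\begin{lemma}\label{lem:pol}
Let $F_n(z)=\sum_{j\ge0}a_j(1/n)z^j$, where $a_j$ is a real polynomial of degree at most $j+2$. Let $p\ge0$ be an integer. Suppose that $a_j(1/n)=O(n^{-p})$ for each $j$, and that $|F_n(z)|\le M$ for all $n\ge1$ and all complex $|z|\le z_0$. Then for $c<1$ and $|z|\le cz_0$,
\[
|F_n(z)|\le C(p,c)\,M\,n^{-p}.
\]
\end{lemma}

\begin{proof}
Cauchy's estimate gives $|a_j(1/n)|\le M_j:=Mz_0^{-j}$ for all $n$. Put $m=j+2$, $h=1/(4m^2)$ and $S=\sup_{[0,h]}|a_j|$. Markov's inequality for polynomials states that $|a_j'|\le2m^2S/h$ on $[0,h]$. Every point of this interval is within $h^2$ of some $1/n\le h$. So $S\le M_j+S/2$, that is, $S\le2M_j$.

Iterating Markov's inequality gives $|a_j^{(p)}|\le2M_j(8m^4)^p$ on $[0,h]$. Since $a_j$ vanishes to order $p$ at zero, Taylor's formula gives $|a_j(1/n)|\le2M_j(8m^4/n)^p$ when $1/n\le h$. This bound also holds when $1/n>h$, because then $8m^4/n\ge1$. Summing over $j$ proves the lemma.
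\end{proof}

The third lemma is a form of Talagrand's lower-tail argument for partition functions \cite{Tal}.

\begin{lemma}\label{lem:neg}
Let $X$ be a bounded random vector and $\tilde X$ an independent copy. Let $Q$ be the standard Gaussian law and $L(y)=\EZ e^{\ip Xy-|X|^2/2}$. For $\delta,q>0$ and $\Gamma=\EZ e^{(1+\delta)\ip X{\tilde X}}$,
\[
\E_QL^{-q}\le2^{q+3}\,\Gamma\,(32\Gamma^2)^{q^2/\delta}.
\]
\end{lemma}

\begin{proof}
All moments of $\ip X{\tilde X}$ are nonnegative, so $1\le\E_QL^2=\EZ e^{\ip X{\tilde X}}\le\Gamma$. The Paley--Zygmund inequality gives $Q(L\ge1/2)\ge1/(4\Gamma)$. The gradient $m=\nabla\log L$ is the posterior mean of $X$. Jensen's inequality for two independent posterior draws gives $\E_Q[L^2e^{\delta|m|^2}]\le\Gamma$. With $v=\delta^{-1}\log(32\Gamma^2)$, the set $G=\{L\ge1/2,\ |m|^2\le v\}$ therefore has $Q(G)\ge1/(8\Gamma)$. Since $\log L$ is convex,
\[
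-q\log L(y)\le q\log2+q\sqrt v\operatorname{dist}(y,G)\le q\log2+q^2v+\operatorname{dist}(y,G)^2/4 .
\]
We conclude with the Gaussian inequality $\E_Qe^{\operatorname{dist}(\cdot,G)^2/4}\le1/Q(G)$ of \cite{Mau}.
\end{proof}

\subsection{Proof of the information bound (Proposition \ref{prop:info})}

\emph{Step 1: reduction to the filters.} Reveal the snapshots in order, each one through the path $s\mapsto s\lambda x^t+B^t(s)$, $s\in[0,1]$, where $B^t$ is a standard Brownian motion. The endpoints are sufficient statistics, so the divergence is unchanged. Let $m$ and $m'$ be the posterior means of $x^t$ at stage $(t,s)$ in the two models. Girsanov's theorem gives the mismatched filtering formula \cite{Wei}
\begin{equation}\label{gir}
D(\GG_{\lambda\theta}\|\GG_{\lambda\theta'})=\frac{\lambda^2}2\sum_{t=1}^T\int_0^1\E_{\lambda\theta}|m-m'|^2\,ds .
\end{equation}
Fix $(t,s)$. For $0\le w<t$, let $m_w$ be the posterior mean that uses only the snapshots $t-w,\dots,t$, and put $m_{-1}=0$. Primes always refer to $\theta'$. Then $m-m'=\sum_{w<t}\Delta_w$, where
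\[
\Delta_w=(m_w-m_{w-1})-(m_w'-m_{w-1}').
\]
By \eqref{gir} and the triangle inequality in $L^2$, it is enough to prove that
\begin{equation}\label{goal}
\E_{\lambda\theta}|\Delta_w|^2\le C\gamma_2^w\,n^{-r-1},
\end{equation}
with $\gamma_2<1$ and $C$ independent of $n,t,s,w$.

\emph{Step 2: replicas.} Number the snapshots of the window $0,\dots,w$. Put $s_u=1$ for $u<w$ and $s_w=s$. Let $Q$ be the law under which the observations $Y^u$ are independent $\mathcal N(0,s_uI)$. Define
\[
\ell^u=e^{\lambda\ip{x^u}{Y^u}-s_u\lambda^2|x^u|^2/2},\qquad L=\EZ\prod_{u=0}^w\ell^u,\qquad V=\EZ\Big[x^w\prod_{u=0}^w\ell^u\Big].
\]
Define $\bar L,\bar V$ in the same way without the factor $\ell^0$. Then $m_w=V/L$ and $m_{w-1}=\bar V/\bar L$. This includes $w=0$, because $\EZ x^0=0$. Hence
\[
\Delta_w=\frac R{L\bar LL'\bar L'},\qquad R=NL'\bar L'-N'L\bar L,
\]
where, with two replicas of $\theta$,
\[
N=V\bar L-\bar VL=\EZ\Big[(x_1^w-x_2^w)\,\ell_1^0\prod_{u=1}^w\ell_1^u\ell_2^u\Big].
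\]
For any set of replicas, $\E_Q\prod_a\ell_a^u=\exp(s_u\lambda^2\sum_{a<b}\ip{x_a^u}{x_b^u})$. So $\E_Q|R|^4=F_n(\lambda^2)$, where $F_n(z)$ is a signed sum of sixteen terms
\begin{equation}\label{term}
\EZ\Big[e^{zs_0U_0(\zeta^0)}\prod_{u=1}^we^{zs_uU(\zeta^u)}\ g(\zeta^w)\Big],\qquad g=\ip{x_1-x_2}{x_3-x_4}\ip{x_5-x_6}{x_7-x_8}.
\end{equation}
Each term involves sixteen replicas. The pairs $(1,2),\dots,(7,8)$ come from the four factors $N$ or $N'$, and $U_0$ is the sum of the overlaps among the replicas that use snapshot $0$.

\emph{Step 3: decay in $w$.} Replicas $1$ and $2$ follow the same model. Exchanging them commutes with $\mathsf P$, fixes $U$ and changes the sign of $g$. The operators $f\mapsto\mathsf P(e^{zs_uU}f)$ thus preserve the functions that are odd under this exchange, and odd functions are centered. Apply Lemma \ref{lem:rep}(iii) $w$ times in \eqref{term}, with $\gamma+\epsilon=\gamma_1<1$. Lemma \ref{lem:rep}(ii) bounds the $L^2$ norms of $g$ and $e^{zs_0U_0}$. For a small enough $z_0>0$ we obtain
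\begin{equation}\label{decay}
|F_n(z)|\le C\gamma_1^w\qquad\text{for all $n\ge1$ and all complex $|z|\le z_0$.}
\end{equation}

\emph{Step 4: order in $1/n$.} In this step only, the constants in $O(\cdot)$ may depend on $w$ and $j$. Let $X=(\sqrt{s_u}\,x^u)_{u\le w}$. The coefficients of $\lambda^j$ in $L$ and $V$ are Hermite polynomials of degree $j$. Their squared $L^2(Q)$ norms are
\[
|\EZ X^{\otimes j}|^2/j!\qquad\text{and}\qquad|\EZ\,x^w\otimes X^{\otimes j}|^2/j! .
\]
For $L-L'$ and $V-V'$, the tensors are replaced by their differences. An entry of such a tensor of order $l$ is indexed by $l$ timed edges, which form a motif $H$. It equals $n^{-l/2}\tau_H(\theta)$ times a factor in $[0,1]$ common to both models. There are $O(n^v)$ entries for which $H$ has $v$ vertices.

If $H$ has a vertex of degree one, both densities vanish by balance. Otherwise all its components have nonnegative excess, so $v\le l$. If moreover $\tau_H(\theta)\ne\tau_H(\theta')$, some component has excess at least $r+1$, so $v\le l-r-1$. Hence the coefficients of $L,V,L',V'$ are $O(1)$ in $L^2(Q)$, and those of $L-L'$ and $V-V'$ are $O(n^{-(r+1)/2})$. The same holds with bars. By Gaussian hypercontractivity, which applies to vector-valued polynomials with constants free of the dimension, these bounds hold in every $L^p(Q)$, $p<\infty$.

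Now $R$ is a sum of products that each contain one of these differences. Each Taylor coefficient of $F_n$ is therefore $O(n^{-2(r+1)})$. By \eqref{term} and Lemma \ref{lem:rep}(i), the $j$-th coefficient is a polynomial in $1/n$ of degree at most $j+2$. Lemma \ref{lem:pol} and \eqref{decay} give
\begin{equation}\label{joint}
\E_Q|R|^4\le C\gamma_1^w\,n^{-2(r+1)}\qquad\text{for }\lambda^2\le z_0/2 .
\end{equation}
The conclusion of Lemma \ref{lem:pol} does not involve the constants in $O(\cdot)$, so $C$ is independent of $n,s,w$.

\emph{Step 5: the denominators.} Given $\epsilon>0$, Lemma \ref{lem:rep}(iii) with two replicas gives $\EZ e^{2\lambda^2\ip X{\tilde X}}\le(1+\epsilon)^{w+1}$ for all small $\lambda$. Apply Lemma \ref{lem:neg} with $\delta=1$. Each of $L,\bar L,L',\bar L'$ then has a negative moment of order $14$ at most $C(1+\epsilon)^{C_0w}$, where $C_0$ is an absolute constant. Under $\lambda\theta$ the window has density $L$ with respect to $Q$. By H\"older's inequality and \eqref{joint},
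\[
\E_{\lambda\theta}|\Delta_w|^2\le\big(\E_Q|R|^4\big)^{1/2}\big(\E_Q[L^{-2}(\bar LL'\bar L')^{-4}]\big)^{1/2}\le C\big(\gamma_1(1+\epsilon)^{C_0}\big)^{w/2}n^{-r-1}.
\]
Choosing $\epsilon$ with $\gamma_1(1+\epsilon)^{C_0}<1$ proves \eqref{goal}.

\section{Proofs of the bounds on the exponent}\label{app:exp}

\subsection{Proof of Proposition \ref{prop:upper}}

Suppose that $\theta'\sim_r\theta$ has fewer than $k$ states. Let $X\subset L^2(\alpha)$ be the set of rows of $K$, weighted by $\alpha$, and define $X'\subset L^2(\alpha')$ likewise. Thus $|X'|<|X|=k$.

Draw independent points $x_1,x_2,\dots$ from $X$, or from $X'$. A monomial in their inner products is a multigraph. Its mean is the density of the single-time motif obtained by subdividing each edge, which does not change the excess. Say that a polynomial in the inner products has \emph{level $r$} if all components of its monomials have excess at most $r$. Such a polynomial has the same mean in both models. We construct one for which this is impossible.

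\emph{A discriminant.} As with the moment determinants used to count atoms on a line \cite{Lin}, we antisymmetrize. For degrees $d_1,\dots,d_m$, put
\[
\mathcal D(x_1,\dots,x_m)=\Big|\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\bigotimes_{i=1}^mx_{\pi(i)}^{\otimes d_i}\Big|^2=\sum_{\pi,\pi'}\operatorname{sgn}(\pi\pi')\prod_{i=1}^m\ip{x_{\pi(i)}}{x_{\pi'(i)}}^{d_i}.
\]
This is nonnegative and vanishes when two points coincide. It is positive when there are monomials $f_i$ of degrees $d_i$ with $\det(f_i(x_j))\ne0$.

For a set $Y$ of $m$ points, let $h_Y(j)$ be the dimension of the space of functions on $Y$ given by polynomials of degree at most $j$. It starts at $1$ and increases strictly until it reaches $m$. Choosing a basis of monomials degree by degree, we make $\mathcal D$ positive at $Y$ with $d_1=0$, all other $d_i\ge1$, and
\[
\sum_id_i=c(Y):=\sum_{j\ge0}\big(m-h_Y(j)\big)\le\binom m2 .
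\]
A component of a monomial of $\mathcal D$ corresponds to a cycle of $\pi^{-1}\pi'$. Its excess is the sum of $d_i-1$ along that cycle. So $\mathcal D$ has level $c(Y)-m+1$. For $Y=X$, its mean is positive under $\theta$ and zero under $\theta'$. Hence
\begin{equation}\label{cX}
r^\star(\theta)\le c(X)-k+1\le\binom{k-1}2 .
\end{equation}

\emph{First case: no line contains more than $(k+1)/2$ points of $X$.} We use a classical interpolation fact (see \cite{EGH}). Let $1\le j\le(k-1)/2$. There is $Y\subset X$ with $2j+1$ points and at most $j+1$ on any line. Indeed, if some line contains more than $j+1$ points of $X$, take $j+1$ points on it and $j$ off it. Otherwise any subset will do.

Fix $y\in Y$ and group the other $2j$ points by the line joining them to $y$. Each group has at most $j$ points, so these points can be paired across different groups. For each pair, some affine function vanishes on the pair but not at $y$. The product of these $j$ functions isolates $y$ in $Y$. Thus $h_X(j)\ge2j+1$. With the strict increase of $h_X$, this gives
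\[
c(X)\le\sum_{j\ge0}(k-2j-1)_+=\lfloor k^2/4\rfloor ,
\]
and \eqref{cX} concludes.

\emph{Second case: a line $\Lambda$ contains all but $l<k/2$ points of $X$.} We count the points on and off the line separately. The norm takes more than $k/4$ values on $X\cap\Lambda$, and fewer than $k/8$ values are taken by eight or more points of $X'$. Since $k\ge16$, there are distinct $y_1^*,y_2^*\in X\cap\Lambda$ such that $X'$ has at most seven points of norm $|y_i^*|$, for $i=1,2$.

For a pair $y=(y_1,y_2)$ in either model, define
\[
\xi_y(x)=\ip{x-y_1}{y_2-y_1},\qquad\omega_y(x)=|x-y_1|^2|y_2-y_1|^2-\xi_y(x)^2\ge0 .
\]
Let $\mathcal L_y$ be the law of $(\xi_y(x),\omega_y(x))$ when $x$ is drawn from that model. If $y_1\ne y_2$, then $\omega_y$ vanishes exactly on the line through $y_1$ and $y_2$, and $\xi_y$ is injective there. So $\mathcal L_y$ determines the number of points on that line.

Let $\mathcal Y$ be the set of pairs $y'$ in $X'$ with $|y_i'|=|y_i^*|$ for $i=1,2$ and $\mathcal L_{y'}\ne\mathcal L_{y^*}$. It has at most $49$ elements. For $y'\in\mathcal Y$, the two laws have fewer than $2k$ atoms in total. Interpolation gives a polynomial $f_{y'}$ of degree less than $2k$ with $\int f_{y'}\,d\mathcal L_{y'}=0\ne\int f_{y'}\,d\mathcal L_{y^*}$. Set
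\[
\Omega(y)=\prod_{i=1}^2\ \prod_{x'\in X':\,|x'|\ne|y_i^*|}\big(|y_i|^2-|x'|^2\big)^2\ \prod_{y'\in\mathcal Y}\Big(\int f_{y'}\,d\mathcal L_y\Big)^2 .
\]
Then $\Omega\ge0$ and $\Omega(y^*)>0$. Every pair $y'$ in $X'$ with $\Omega(y')>0$ has $\mathcal L_{y'}=\mathcal L_{y^*}$.

Let $\mathcal D$ be the discriminant built for $X\setminus\Lambda$, with $\mathcal D=1$ if $l=0$. With independent points $y_1,y_2,x_1,\dots,x_l$, consider
\[
\mathcal I=\E\Big[\Omega(y)\,\mathcal D(x_1,\dots,x_l)\prod_{i=1}^l\omega_y(x_i)\Big].
\]
Represent each integral in $\Omega$ by a new independent point. Then $\mathcal I$ is the mean of a polynomial in the inner products, of degree at most
\[
4k+49\cdot8k+\binom l2+2l\le k^2/8+400k .
\]
Its level is at most its degree. Under $\theta$ we have $\mathcal I>0$. If $r$ is at least this degree, then $\mathcal I>0$ under $\theta'$ as well. So there is a pair $y'$ in $X'$ with $\mathcal L_{y'}=\mathcal L_{y^*}$, and there are $l$ distinct points of $X'$ where $\omega_{y'}>0$. Since $\mathcal L_{y^*}$ is not a point mass, $y_1'\ne y_2'$. The line through these two points contains $k-l$ points of $X'$, and $l$ more lie off it. This contradicts $|X'|<k$.

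\subsection{Proof of Proposition \ref{prop:gen}}

On the $L^2$ space of one label trajectory, consider the positive finite-rank operators $S_+$ and $S_-$ with kernels
\[
S_\pm(Z,\tilde Z)=1+\sum_{t=0}^{k-1}\ip{K(Z^{\pm t},\cdot)}{K(\tilde Z^{\pm t},\cdot)}_{L^2(\alpha)} .
\]
The traces of the powers of $S_-S_+$ are sums of densities of cycles and of disjoint unions of paths. They are therefore shared by all $\theta'\sim_0\theta$. They determine the rank of $S_-^{1/2}S_+S_-^{1/2}$, which is the rank of the bilinear form $\E[f_-f_+]$ on the ranges of $S_-$ and $S_+$. By the Markov property,
\[
\E[f_-f_+]=\E\big[\E(f_-\mid Z^0)\,\E(f_+\mid Z^0)\big].
\]
So this rank is at most the number of states. Under $\theta$, the hypothesis says that both conditional expectations range over all of $\mathbb R^k$, and the rank is $k$. Hence $\theta'$ has at least $k$ states.

\section{Proof of Theorem \ref{thm:KS}}\label{app:KS}

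Write $K(x,y)=\ip{f(x)}{f(y)}$, with $f(x)=\sqrt2(\cos x,\sin x)$.

\subsection{Below the threshold}

Sufficiency follows from Lemma \ref{lem:var} and Proposition \ref{prop:poly}. For necessity, put $p=ab-k$. Since $\underline d=\infty$, Lemma \ref{lem:comp} applies with any $\beta>1$. The snapshots are independent. It is thus enough to show, for every $\lambda<1$, that one Gaussian snapshot has divergence $O(n^{-p})$.

Let $W=f(Z)\otimes f(\tilde Z)\in\mathbb R^4$, with $Z,\tilde Z$ independent of law $\alpha_\phi$. We claim that
\begin{equation}\label{subg}
\E e^{\ip hW}\le e^{|h|^2/2}\qquad\text{for all }h\in\mathbb R^4 .
\end{equation}
Since $|W|=2$, this is clear for $|h|\ge4$. If the angles were uniform, $W$ would be isometric to $\sqrt2(e^{i(Z+\tilde Z)},e^{i(Z-\tilde Z)})$, whose two entries are independent. With $h=(h_1,h_2)\in\mathbb C^2$, its Laplace transform would be
\[
\prod_{l=1}^2\sum_{j\ge0}\frac{(|h_l|^2/2)^j}{j!^2}\le e^{|h|^2/2}-\frac{|h|^4}{32}.
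\]
Under $\alpha_\phi$, the moments of $W$ of order less than $a$ equal those of the uniform case. For $|h|\le4$, the Laplace transform thus changes by at most $2(|h|/4)^4\sum_{j\ge20}8^j/j!\le|h|^4/32$. This proves \eqref{subg}.

For two replicas of the same model, $\ip{x_1}{x_2}\le|\sum_iW_i|^2/(2n)$, with $W_i$ independent copies of $W$. Averaging \eqref{subg} over a Gaussian $h$ gives
\begin{equation}\label{second}
\EZ e^{z\ip{x_1}{x_2}}\le(1-z)^{-2},\qquad0\le z<1 .
\end{equation}
Let $L,L'$ be the densities of one snapshot with respect to $Q$. Then $\|L-L'\|_2^2=F_n(\lambda^2)$, where now
\[
F_n(z)=\sum_jz^j\,|\EZ x^{\otimes j}-\EZ x'^{\otimes j}|^2/j! .
\]
By \eqref{second}, $|F_n(z)|\le4(1-|z|)^{-2}$ for $|z|<1$. The coefficients are polynomials in $1/n$ by Lemma \ref{lem:rep}(i). They are $O(n^{-p})$ by Proposition \ref{prop:poly} and the count in Step 4 above. Lemma \ref{lem:pol} gives $F_n(z)=O(n^{-p})$ for each $z\in[0,1)$.

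Take $c>1$ with $c\lambda^2<1$. Gaussian hypercontractivity gives $\|L-L'\|_{1+c}^2\le F_n(c\lambda^2)$. The divergence is then at most
\[
\E_Q\frac{(L-L')^2}{L'}\le F_n(c\lambda^2)\,\|1/L'\|_{(c+1)/(c-1)}=O(n^{-p}),
\]
because Lemma \ref{lem:neg} and \eqref{second} bound the last norm.

\subsection{Above the threshold}

Let $\rho_n=\rho$ and $\chi_{ij}=(A^1_{ij}-\rho)/\sqrt{\rho(1-\rho)}$, with $\chi_{ii}=0$. Choose $c<1$ such that $\mu=\lambda\sqrt c>1$, and put $m=\lfloor cn\rfloor$. Let $F$ be the $m\times2$ matrix with rows $f(Z_l^1)/\sqrt m$, so that $F^\top F\to I$.

Couple $A^1$ entrywise with an Erd\H{o}s--R\'enyi graph of density $\rho$ that is independent of the labels. Each entry differs with probability $O(n^{-1/2})$. Given the labels, the centered difference $E$ satisfies $\E\operatorname{tr}E^6=O(n^{5/2})$, so $\|E\|=o_{\PP}(\sqrt n)$. Hence, in operator norm,
\[
m^{-1/2}(\chi_{ij})_{i,j\le m}=M+\mu FF^\top+o_{\PP}(1),
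\]
where $M$ is a normalized Wigner matrix with bounded entries, independent of $F$. For such a matrix and $\mu>1$, the $m\times2$ matrix $\hat U$ of the two leading eigenvectors satisfies
\[
F^\top\hat U\hat U^\top F\to(1-\mu^{-2})I\quad\text{in probability.}
\]
This is the eigenvector transition of \cite{BGN}, which holds for Wigner matrices by the isotropic semicircle law \cite{KY}. So $\hat U^\top F$ is asymptotically $\sqrt{1-\mu^{-2}}$ times an orthogonal matrix.

Identify the rows of $\hat U$ with complex numbers $u_1,\dots,u_m$, and set
\[
S=\frac1{n-m}\sum_{i>m}\ \sum_{\substack{l_1,\dots,l_{ab}\le m\\ \text{distinct}}}\ \prod_{j=1}^{ab}u_{l_j}\chi_{il_j}.
\]
Condition on the labels and edges of the first $m$ nodes. The summands indexed by $i$ are then i.i.d. They have bounded second moments, because $\sum_l|u_l|^2=2$ and the $\chi_{il}$ have conditional means $O(n^{-1/2})$. Given $Z_i^1=x$, a summand has mean $g(x)^{ab}+o(1)$, where
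\[
g(x)=\frac\lambda{\sqrt n}\sum_{l\le m}u_lK(x,Z_l^1)=\sqrt{2(\mu^2-1)}\;e^{i(\psi\pm x)}+o_{\PP}(1).
\]
The random angle $\psi$ and the sign do not depend on $x$. Integrating against $\alpha_\phi$ gives
\[
|S|\to\big(2(\mu^2-1)\big)^{ab/2}\,\frac{|1+e^{iab\phi}|}2\quad\text{in probability.}
\]
The limit is zero for $\phi=\pi/(ab)$ and positive for $\phi=0$, so thresholding $|S|$ gives the test.

\begin{thebibliography}{99}
\bibitem{HLL} P. Holland, K. Laskey and S. Leinhardt, ``Stochastic blockmodels: first steps,'' \emph{Social Networks}, 1983.
\bibitem{Yang} T. Yang, Y. Chi, S. Zhu, Y. Gong and R. Jin, ``Detecting communities and their evolutions in dynamic social networks: a Bayesian approach,'' \emph{Mach. Learn.}, 2011.
\bibitem{MM} C. Matias and V. Miele, ``Statistical clustering of temporal networks through a dynamic stochastic block model,'' \emph{J. R. Stat. Soc. B}, 2017.
\bibitem{WB} Y. X. R. Wang and P. Bickel, ``Likelihood-based model selection for stochastic block models,'' \emph{Ann. Statist.}, 2017.
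\bibitem{CL} A. Cerqueira and F. Leonardi, ``Estimation of the number of communities in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{LL} C. Le and E. Levina, ``Estimating the number of communities by spectral methods,'' \emph{Electron. J. Stat.}, 2022.
\bibitem{CLM} A. Cerqueira, F. Leonardi and C. Matias, ``Sharp penalization for stochastic block model order estimation,'' arXiv:2612.10641.
\bibitem{Arts} L. Arts, ``Consistent model selection in a collection of stochastic block models,'' arXiv:2502.03848.
\bibitem{LM} L. Longepierre and C. Matias, ``Consistency of the maximum likelihood and variational estimators in a dynamic stochastic block model,'' \emph{Electron. J. Stat.}, 2019.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly, ``Reconstruction and estimation in the planted partition model,'' \emph{Probab. Theory Related Fields}, 2015.
\bibitem{JKLW} J. Jin, Z. T. Ke, S. Luo and M. Wang, ``Optimal estimation of the number of communities,'' arXiv:2009.09177.
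\bibitem{Gha} A. Ghasemian, P. Zhang, A. Clauset, C. Moore and L. Peel, ``Detectability thresholds and optimal algorithms for community structure in dynamic networks,'' \emph{Phys. Rev. X}, 2016.
\bibitem{RSWY} C. Rush, F. Skerman, A. Wein and D. Yang, ``Is it easier to count communities than find them?'' arXiv:2212.10872.
\bibitem{SGSW} A. Skeja, D. Guti\'errez Espinoza, F. Skerman and A. Wein, ``Sharp low-degree thresholds for planted-vs-planted testing,'' arXiv:2606.05266.
\bibitem{BCL} P. Bickel, A. Chen and E. Levina, ``The method of moments and degree distributions for network models,'' \emph{Ann. Statist.}, 2011.
\bibitem{LS} L. Lov\'asz and V. S\'os, ``Generalized quasirandom graphs,'' \emph{J. Combin. Theory B}, 2008.
\bibitem{GKP} A. Grzesik, D. Kr\'al' and O. Pikhurko, ``Forcing generalised quasirandom graphs efficiently,'' \emph{Combin. Probab. Comput.}, 2024.
\bibitem{WY} Y. Wu and P. Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, 2020.
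\bibitem{BNR} A. Bandeira, J. Niles-Weed and P. Rigollet, ``Optimal rates of estimation for multi-reference alignment,'' \emph{Math. Stat. Learn.}, 2019.
\bibitem{DP} A. Dembo and Y. Peres, ``A topological criterion for hypothesis testing,'' \emph{Ann. Statist.}, 1994.
\bibitem{MP} A. Makur and Y. Polyanskiy, ``Comparison of channels: criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{SH} B. Simon and R. H{\o}egh-Krohn, ``Hypercontractive semigroups and two dimensional self-coupled Bose fields,'' \emph{J. Funct. Anal.}, 1972.
\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. Tropp and R. van Handel, ``A new approach to strong convergence,'' arXiv:2405.16026.
\bibitem{Tal} M. Talagrand, \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.
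\bibitem{Mau} B. Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, 1991.
\bibitem{Wei} T. Weissman, ``The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{Lin} B. Lindsay, ``Moment matrices: applications in mixtures,'' \emph{Ann. Statist.}, 1989.
\bibitem{EGH} D. Eisenbud, M. Green and J. Harris, ``Cayley--Bacharach theorems and conjectures,'' \emph{Bull. Amer. Math. Soc.}, 1996.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, ``The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices,'' \emph{Adv. Math.}, 2011.
\bibitem{KY} A. Knowles and J. Yin, ``The isotropic semicircle law and deformation of Wigner matrices,'' \emph{Comm. Pure Appl. Math.}, 2013.
\end{thebibliography}

\end{document}
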